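\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vep}{\varepsilon}
\newcommand{\se}{\theta}
\newcommand{\lm}{\lambda}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Exact Sample Size Methods with a Bounded Number of Coverage Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the mean of an integer-valued random variable is estimated from $n$ samples with a prescribed absolute error, a theorem of Chen and Chen locates the minimum coverage probability over an interval $[a,b]$ among about $2n(b-a)$ points. We reduce this to a set whose size is bounded independently of $n$ and of the margin of error. For small margins, the reduction holds for a class of analytic families that includes every natural exponential family of span one. For Poisson and negative binomial variables, three explicit points suffice (four if $b-a<1/n$) for all sample sizes and margins. For Bernoulli variables, six points suffice whenever the margin is at most $0.1$ or $n\ge4000$, and they are found in $O(\log n)$ bisection steps.
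\end{abstract}

\section{Introduction}

Consider an integer-valued random variable $X$ whose distribution is indexed by its mean $\se$, which is known to lie in $[a,b]$. Let $Y_n$ be the sum of $n$ independent copies of $X$. For a margin of error $\vep>0$, the estimator $Y_n/n$ has coverage probability
\[
C(\se)=\Pr\{|Y_n/n-\se|<\vep\mid\se\}.
\]
The sample size $n$ guarantees confidence $1-\delta$ if $C>1-\delta$ throughout $[a,b]$. The function $C$ jumps on the two grids
\[
\cG^+=\{\ell/n+\vep:\ell\in\mathbb Z\},\qquad \cG^-=\{\ell/n-\vep:\ell\in\mathbb Z\}.
\]
Chen and Chen work under the following assumption.
\begin{itemize}
\item[(A0)] For each $n$ and each interval $\mathcal I$, the function $\se\mapsto\Pr\{Y_n\in\mathcal I\mid\se\}$ is continuous and unimodal.
\end{itemize}
Their main theorem \cite[Theorem 1]{CC} states that the minimum of $C$ over $[a,b]$ is then attained in
\begin{equation}\label{old}
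\{a,b\}\cup\big((\cG^+\cup\cG^-)\cap(a,b)\big),
\end{equation}
a set of fewer than $2n(b-a)+4$ points. Since $n$ is typically of order $\vep^{-2}$, this set is large precisely when high accuracy is wanted. This leads to the following question.

\medskip
{\it Can the exact minimum be confined to a set whose size does not grow with $n$, and can that set be found without scanning the grids?}
\medskip

We answer it affirmatively under mild additional assumptions, by determining where $C$ rises and falls along each grid.

Finite reductions for particular distributions are given in \cite{ChenB,ChenP,ChenR,Gamrot,Wang}; see \cite{RJ} for an earlier exact method. Their candidate sets grow linearly with $n$. Recursive bounds \cite{ChenB} and branch and bound \cite{CC2} save work in practice, but we know of no earlier sublinear guarantee for the exact minimum in the binomial case or for general families. Partial monotonicity along the binomial grids is reported in \cite{ChenB} as a computational observation.

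The closest structural results concern a single tail. Janson \cite{Janson} used Edgeworth expansions to show that $\Pr\{Y_n\le k\mid k/n\}$ has one valley in $k$ for Bernoulli samples of large size, and the restriction on $n$ was removed in \cite{BPR,Sun}. Pinelis \cite{Pinelis} determined the monotonicity of gamma tails, and hence of Poisson tails, at a fixed distance from the mean. We borrow from \cite{RT,Janson} the idea of writing a difference of neighboring tails as a short integral, and from \cite{Janson} that of reading its sign from an expansion. The new difficulty is that $C$ involves two tails, which may move in opposite directions.

Section 2 treats general analytic families. Sections 3 and 4 give results with explicit constants for Poisson, negative binomial and Bernoulli variables. Section 5 concludes, and the appendices contain the proofs.

The following notation is used in all sections. Put $t=n\vep$, $m=\lceil2t\rceil-1$ and $\lm=n\se$. Let $(s,s')=(m+1-t,\,t)$ on $\cG^+$ and $(s,s')=(t,\,m+1-t)$ on $\cG^-$, so that $t\le s,s'<t+1$. At a grid point,
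\[
C(\se)=\Pr\{i\le Y_n<j\mid\se\},\qquad i=\lm+1-s',\quad j=\lm+s,\quad j-i=m .
\]
For an integer $k$, let $d_k=\Pr\{Y_n\ge k+1\mid\se+\frac1n\}-\Pr\{Y_n\ge k\mid\se\}$. Then
\begin{equation}\label{Delta}
\Delta(\se):=C(\se)-C(\se+1/n)=d_j-d_i .
\end{equation}
Symbols introduced in an appendix are local to it unless stated otherwise.

\section{Control of Absolute Error for Analytic Families}

Let $0<a<b$. Denote the variance and third central moment of $X$ by $V(\se)$ and $\mu_3(\se)$. In addition to (A0), we assume the following.
\begin{itemize}
\item[(A1)] $K(\se,\tau)=\ln\mathbb E[e^{\tau(X-\se)}\mid\se]$ is finite for small real $\tau$ and extends analytically to a complex neighborhood of $[a,b]\times\{0\}$.
\item[(A2)] For each $\se\in[a,b]$, $X$ has span one: it is not confined to a residue class modulo an integer greater than one.
\item[(A3)] Either $V'$ has no zero in $[a,b]$, or neither $V$ nor $\mu_3/V^3$ is constant.
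\end{itemize}

All four assumptions hold for every exponential family $\Pr\{X=k\}\propto c_ke^{\xi k}$ of span one, provided that $[a,b]$ corresponds to interior values of $\xi$. Indeed, (A1) is standard. By the variation diminishing property \cite{Karlin}, $\mathbb E\,g(Y_n)$ has at most as many sign changes in $\xi$ as $g$ has, and they occur in the same order if their numbers agree. Taking for $g$ the indicator of $\mathcal I$ minus a constant gives (A0). Finally $\mu_3=VV'$, so failure of (A3) would make $V$ constant and $X$ normal.

The candidate set is described through a saddlepoint expansion in the sense of Daniels \cite{Daniels}. For small $x$, let $\tau_0$ be the small root of $\partial_\tau K(\se,\tau)=x$, and let $D(\se,x)=x\tau_0-K(\se,\tau_0)$. Define the analytic function $\tau(w)$ near $w=0$ by
\[
K(\se,\tau)-x\tau+D(\se,x)=w^2/2,\qquad \tau(0)=\tau_0,\quad\tau'(0)>0 .
\]
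For a positive integer $N$, put
\[
B(\se,\tau)=\frac{e^{n[K(\se+1/n,\tau)-K(\se,\tau)]}-1}{1-e^{-\tau}},\qquad
A(\se,x)=\sum_{r=0}^{N-1}\frac{(-1)^r}{(2n)^r\,r!}\,\frac{d^{2r}}{dw^{2r}}\Big[B(\se,\tau(w))\,\tau'(w)\Big]_{w=0}.
\]
For each grid, let the subscripts $1$ and $2$ denote evaluation at $x_1=s/n$ and $x_2=(1-s')/n$, and define
\[
E(\se)=\frac{A_1e^{-nD_1}-A_2e^{-nD_2}}{e^{-nD_1}+e^{-nD_2}},\qquad
Z^\pm=\{\se\in[a,b]:|E(\se)|\le n^{1-N}\},
\]
where the superscript names the grid. If $n\vep\le\frac12$, set $Z^\pm=\emptyset$ instead.

\begin{theorem}\label{general}
Assume (A0)--(A3). There exist $N$, $M$ and $\vep_0>0$, depending only on the family and on $[a,b]$, with the following property. For every $n$ and every $\vep\in(0,\vep_0]$, the minimum of $C$ over $[a,b]$ is attained in
\begin{equation}\label{new}
\{a,b\}\cup\bigcup_\pm\Big\{\se\in\cG^\pm\cap[a,b]:\ \operatorname{dist}\big(\se,\,Z^\pm\cup\{a,b\}\big)\le1/n\Big\},
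\end{equation}
and this set has at most $M$ elements. A set of at most $M$ points containing it can be found from $O(\log n)$ values of $A$, $D$ and their $\se$-derivatives of bounded order.
\end{theorem}

The proof is in Appendix A. The expansion is used only to discard points that provably do not minimize $C$, so at most $M$ evaluations of $C$ give the exact minimum. No relation between $n$ and $\vep$ is assumed, so the same $M$ serves at every confidence level.

\section{Control of Absolute Error for Poisson and Negative Binomial Parameters}

For these distributions no search is needed, and the margin is unrestricted.

\begin{theorem}\label{poisson}
Let $X$ be Poisson, or negative binomial with a fixed shape parameter $r>0$, with mean $\se$. For all $n\ge1$, $\vep>0$ and $\se>0$,
\[
C(\se+1/n)\le C(\se).
\]
Consequently, for $0<a<b$ with $b-a\ge1/n$, the minimum of $C$ over $[a,b]$ is attained in
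\[
\{b\}\cup\big((\cG^+\cup\cG^-)\cap(b-1/n,\,b)\big),
\]
a set of at most three points.
\end{theorem}

The proof is in Appendix B. If $b-a<1/n$, the set (\ref{old}) already has at most four points. In the Poisson case with $n\vep\ge1$, the inequality can also be deduced from \cite{Pinelis}.

\section{Control of Absolute Error for Binomial Parameters}

Let $X$ be Bernoulli and $0<\vep<1$. The reduction to (\ref{old}) holds for all $0\le a<b\le1$ by \cite[Theorem 1]{ChenB}. Write $\pi^\pm(\se)$ for the point of $\cG^\pm\cap[a,b]$ nearest to $\se$; it is omitted if that set is empty.

\begin{theorem}\label{binomial}
Suppose that $\vep\le0.1$ or $n\ge4000$. Along $\cG^+\cap[0,1]$, the function $C$ is successively nonincreasing, nondecreasing, nonincreasing and nondecreasing, where any stretch may be empty. The bottoms $\se_1,\se_2$ of the two valleys can be found with $O(\log n)$ evaluations of binomial tail probabilities. For all $0\le a<b\le1$, the minimum of $C$ over $[a,b]$ is attained in
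\[
\{a,\ b,\ \pi^+(\se_1),\ \pi^+(\se_2),\ \pi^-(1-\se_1),\ \pi^-(1-\se_2)\}.
\]
If moreover $n\vep^3<4$, one can take $\se_1=\se_2$.
\end{theorem}

The proof is in Appendix C. In the excluded range, $n<4000$ and (\ref{old}) is itself of bounded size. Thus the binomial minimum always requires only $O(\log n)$ evaluations, with an absolute constant. For example, the minimum sample size for $[a,b]=[0,1]$, $\vep=0.001$ and $\delta=0.05$ is $n=960501$ \cite{ChenB}. For this $n$, the set (\ref{old}) has almost a million points even after symmetry is used. The procedure of Appendix C needs three bisections of at most twenty steps each.

Two valleys are unavoidable in general. Fix $\vep<\frac12$, and let $\mathrm{KL}$ denote the Bernoulli relative entropy. By Cram\'er's theorem, $-n^{-1}\ln(1-C(\se))$ converges to $\min_\pm\mathrm{KL}(\se\pm\vep\,\|\,\se)$, uniformly near $\se=\frac12$. At $\frac12$ the two branches agree and have the nonzero slopes $\pm\big(\ln\frac{1+2\vep}{1-2\vep}-4\vep\big)$. The limit therefore has a strict local maximum there, and for large $n$ the function $C$ has an interior hump along each grid.

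\section{Conclusion}

For the absolute error criterion, the linearly growing candidate set of \cite{CC} can be replaced by a bounded one without loss of exactness. The general result requires analyticity and a small margin, and we have not computed its constants. For the Bernoulli and Poisson distributions, which are the examples considered in \cite{CC}, and for the negative binomial distribution, the methods are explicit. The relative and mixed criteria are not addressed here.

\appendix

\section{Proof of Theorem \ref{general}}

If $t\le\frac12$, then $C=0$ on both grids. The first point of each grid in $[a,b]$ belongs to (\ref{new}), so the claim follows from (\ref{old}). Assume from now on that $t>\frac12$. Then $1/n<2\vep$ and $t\le m<2t$. Hence, by taking $\vep_0$ small, we make $n$ large and $x_1,x_2=O(\vep)$ small. Two lemmas are required.

\begin{lemma}\label{saddle}
There is $x_0>0$ such that, for each fixed $N$,
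\[
d_k=(2\pi n)^{-1/2}e^{-nD(\se,x)}\,[A(\se,x)+O(n^{-N})],
\]
uniformly for $\se,\se+1/n\in[a,b]$ and integers $k=n(\se+x)$ with $|x|\le x_0$.
\end{lemma}

\begin{proof}
Write $\imath=\sqrt{-1}$ and $\phi_\se(\tau)=\mathbb E[e^{\tau X}\mid\se]$. Summation by parts and Fourier inversion give
\[
d_k=\frac1{2\pi\imath}\int_{-\imath\pi}^{\imath\pi}\frac{e^{-\tau}\phi_{\se+1/n}(\tau)^n-\phi_\se(\tau)^n}{1-e^{-\tau}}\,e^{-k\tau}\,d\tau .
\]
Near zero the integrand equals $e^{n(K-x\tau)}B$. The exponent in the definition of $B$ is $\int_0^1\partial_\se K(\se+v/n,\tau)\,dv=O(\tau^2)$. So $B$ is analytic and bounded on a fixed neighborhood of $[a,b]\times\{0\}$, uniformly for large $n$.

Fix a small $\rho>0$. The arc $\{\tau(\imath y):|y|\le\rho\}$ has endpoints $\pm\imath\rho/\sqrt V+O(\rho^2+|x|)$. Deform the middle of the path into this arc, joined to the imaginary axis by horizontal segments. On the segments,
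\[
\operatorname{Re}(K-x\tau)=-\rho^2/2+O(\rho^3+|x|)\le-\rho^2/4
\]
if $x_0$ is small. On the remaining parts of the axis, $|\phi_\se|$ is bounded away from one, uniformly in $\se$, by (A2), continuity and compactness. These pieces contribute $O(e^{-cn})$ with $c>0$. Decrease $x_0$ so that $D\le c/2$. The arc contributes
\[
\frac{e^{-nD}}{2\pi}\int_{-\rho}^{\rho}e^{-ny^2/2}B(\se,\tau(\imath y))\,\tau'(\imath y)\,dy .
\]
Expanding $B\tau'$ in $y$ with remainder $O(y^{2N})$ and integrating proves the lemma.
\end{proof}

\begin{lemma}\label{small}
Let $F\not\equiv0$ be real analytic on $[a,b]$. There are $q$ and $\eta>0$ such that the following holds. If $G$ is smooth and $|G^{(r)}-F^{(r)}|\le\eta$ on $[a,b]$ for $0\le r\le q$, then $|G|\ge\eta n^{-q}$ outside $O(1)$ intervals of length at most $3/n$. These intervals can be found from $O(\log n)$ values of $G,\dots,G^{(q)}$.
\end{lemma}

\begin{proof}
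By analyticity and compactness, $[a,b]$ splits into finitely many intervals, on each of which $|F^{(r)}|\ge2\eta$ for some $r\le q$. There $|G^{(r)}|\ge\eta$. Whenever $|G^{(r)}|\ge c$ on an interval and $r\ge1$, the function $G^{(r-1)}$ is monotone on it. Bisection then gives a subinterval of length at most $1/n$ containing the minimizer of $|G^{(r-1)}|$. Widen it by $1/n$ on both sides and remove it. At most two intervals remain, and $|G^{(r-1)}|\ge c/n$ on them. Repeat until the order is zero.
\end{proof}

We next show that $Z^\pm$ is covered by $O(1)$ intervals of length at most $3/n$. Put
\[
F=\frac{V'}{2V^{3/2}},\qquad J=\frac{\mu_3}{3V^3},\qquad H=n(D_2-D_1).
\]
By (A3), $F\not\equiv0$, and $F^2J'\not\equiv0$ if $F$ has a zero. Choose $q$ large enough for Lemma \ref{small} applied to $F$ and, if $F$ has a zero, to $F^2J'$. Set $N=2q+5$.

The estimates below hold uniformly for $\se$ in a fixed complex neighborhood of $[a,b]$. By Cauchy's inequalities they may be differentiated in $\se$ any fixed number of times. We have $\tau_0=x/V+O(x^2)$, $\tau'(0)=V^{-1/2}+O(x)$ and $B=(V'/2+O(1/n))\tau+O(\tau^2)$. Hence
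\begin{equation}\label{Aexp}
A=xF+O(x^2+1/n),\qquad\partial_xA=F+O(|x|+1/n).
\end{equation}
Moreover $D=x^2/(2V)-\mu_3x^3/(6V^3)+O(x^4)$, while $x_1=\vep+O(1/n)$ and $x_2=-\vep+O(1/n)$. Hence
\begin{equation}\label{Hexp}
H=n\vep^3\,(J+O(\vep))+O(\vep).
\end{equation}

{\it Case 1: $n\vep^3\le\sqrt\vep$.} Here $H=O(\sqrt\vep)$ and
\[
2E=(A_1-A_2)+(A_1+A_2)\tanh(H/2).
\]
Since $x_1-x_2=m/n\ge\vep$ and $A_1,A_2=O(\vep)$, (\ref{Aexp}) gives $2nE/m=F+O(\sqrt\vep)$. By Lemma \ref{small}, $|E|\ge cn^{-q-1}$ outside $O(1)$ intervals of the required length.

{\it Case 2: $n\vep^3>\sqrt\vep$.} Put $\alpha=A_1/\vep$ and $\beta=-A_2/\vep$. Both equal $F+O(\vep)$, and
\[
E=\vep\,\frac{\alpha e^H+\beta}{e^H+1}.
\]
If $F$ has no zero, then $|E|\ge c\vep$ throughout $[a,b]$. Otherwise, (\ref{Hexp}) gives
\[
T:=\frac{\alpha\beta H'+\alpha'\beta-\alpha\beta'}{n\vep^3}=F^2J'+O(\sqrt\vep).
\]
Remove the intervals that Lemma \ref{small} provides for $\alpha$, $\beta$ and $T$. On each of the $O(1)$ remaining intervals, these three functions have constant signs and absolute values at least $cn^{-q}$. If $\alpha\beta>0$ there, then $|E|\ge c\vep n^{-q}$. If $\alpha\beta<0$, let $R=H+\ln|\alpha/\beta|$. Then
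\[
|R'|=\frac{n\vep^3|T|}{|\alpha\beta|}\ge cn^{-q-1},\qquad
|E|\ge\vep\min(|\alpha|,|\beta|)\,|\tanh(R/2)| .
\]
One more bisection removes an interval of length at most $3/n$ outside which $|R|\ge cn^{-q-2}$.

In both cases $|E|\ge cn^{-2q-3}>n^{1-N}$ outside the removed intervals, once $\vep_0$ is small. Thus they cover $Z^\pm$, which proves the claims about the size and the construction of (\ref{new}).

It remains to show that (\ref{new}) contains a minimizer. Take one from (\ref{old}), say $\se$, and suppose that it is not in (\ref{new}). Then $\se$ lies on a grid, $\se\pm1/n\in[a,b]$, and the function $E$ of that grid satisfies $|E|>n^{1-N}$ on $[\se-1/n,\se]$. By (\ref{Delta}) and Lemma \ref{saddle}, $\Delta$ is a positive multiple of $E+O(n^{-N})$ at grid points. So $\Delta(\se-1/n)$ and $\Delta(\se)$ are nonzero and have the same sign. One of $C(\se\pm1/n)$ is therefore smaller than $C(\se)$, a contradiction. \qed

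\section{Proof of Theorem \ref{poisson}}

In this appendix and the next, $p_k(y)=\Pr\{Y_n=k\mid y/n\}$. The variance of $Y_n$ at mean $y$ is $y(1+cy)$, where $c=0$, $1/(nr)$ or $-1/n$ in the Poisson, negative binomial or Bernoulli case, respectively.

\begin{lemma}\label{identity}
In all three cases, with $y=\lm+v$,
\[
d_k=\int_0^1(1-v+cy)\,p_k'(y)\,dv .
\]
\end{lemma}

\begin{proof}
Direct differentiation gives
\[
p_k'=\frac{k-y}{y(1+cy)}\,p_k,\qquad\frac d{dy}\Pr\{Y_n\ge k+1\mid y/n\}=\frac{1+ck}{1+cy}\,p_k=p_k+cy\,p_k' .
\]
So the integrand is the $v$-derivative of $\Pr\{Y_n\ge k+1\mid y/n\}+(1-v)p_k(y)$.
\end{proof}

Now let $c\ge0$ and let $\se>0$ be arbitrary. Denote the integers in $(\lm-t,\lm+t)$ by $i,\dots,j-1$. If there are none, then $C(\se)=C(\se+1/n)=0$. Otherwise (\ref{Delta}) holds, and by Lemma \ref{identity} it is enough to have
\begin{equation}\label{pos}
(j-y)p_j(y)+(y-i)p_i(y)\ge0\qquad(\lm\le y\le\lm+1).
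\end{equation}
If $j-i\ge2$, then $i\le\lm\le j-1$, and both terms are nonnegative.

If $j=i+1$, then $|\lm-i|<\frac12$, and we use
\[
\frac{p_{i+1}}{p_i}=\frac{y(1+ci)}{(i+1)(1+cy)} .
\]
For $i\le y\le i+1$, (\ref{pos}) is clear. For $i+1<y<i+\frac32$, the ratio is at most $\frac32$, while $y-i\ge3(y-j)$. For $i-\frac12<y<i$ with $i\ge2$, the ratio is at least $\frac12$, while $j-y\ge3(i-y)$. This proves (\ref{pos}) except when $i=1$ and $\frac12<\lm<1$. In that case put $u=(1+c)/(1+c\lm+c)$ and compute directly:
\[
\frac{C(\se+1/n)}{C(\se)}=\frac{p_2(\lm+1)}{p_1(\lm)}
=\frac{(\lm+1)^2}{2\lm}\,u\exp\Big(-\int_\lm^{\lm+1}\frac{1+c}{1+cy}\,dy\Big)\le\frac94ue^{-u}<1 .
\]

Hence $C(\se+1/n)\le C(\se)$ in all cases. For $b-a\ge1/n$, the minimum over $[a,b]$ thus equals the minimum over $[b-1/n,b]$. Apply (\ref{old}) to the latter interval, and discard its left endpoint because $C(b)\le C(b-1/n)$. \qed

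\section{Proof of Theorem \ref{binomial}}

Fix either grid and use $\lm=n\se$ as the variable, so that $\Delta$ is defined at the grid points of $[0,n-1]$. We say that $\Delta$ has pattern $(+,-,+,-)$ if these points split into four consecutive, possibly empty, blocks on which $\Delta\ge0$, $\le0$, $\ge0$ and $\le0$. Shorter patterns are defined likewise. Our task is to establish this pattern, or $(+,-)$ when $n\vep^3<4$, and to locate the blocks.

\begin{lemma}\label{narrow}
If $t\le1$, then $C$ is a convex sequence along the grid.
\end{lemma}

\begin{proof}
For $t\le\frac12$ the sequence is zero. Otherwise $m=1$ and $\lm=i+d$ with a fixed $|d|<\frac12$. Then $C=n!\,n^{-n}f_d(i)f_{-d}(n-i)$, where $f_d(k)=(k+d)^k/k!$. It suffices to show that $f_d$ is log-convex on the integers $k\ge\max(0,-d)$. For real $k$,
\[
(\ln f_d)''=\frac{k+2d}{(k+d)^2}-\sum_{r\ge1}\frac1{(k+r)^2}\ge\frac{k+2d}{(k+d)^2}-\frac1{k+\frac12}=\frac{k/2+d-d^2}{(k+d)^2(k+\frac12)} .
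\]
This is nonnegative if $d\ge0$ or $k\ge2$. The remaining inequality is $f_d(1)f_d(3)\ge f_d(2)^2$ for $d<0$. It reads $(1-u)(1+u)^3\ge\frac32$ with $u=1/(2+d)\in(\frac12,\frac23)$, and on that interval the left side decreases to $125/81>\frac32$.
\end{proof}

One bisection therefore handles $t\le1$. From now on $t>1$. For real $\lm\in(0,n-1)$ and $v\in[0,1]$, keep $i=\lm+1-s'$ and $j=\lm+s$, and write
\[
x=\lm-\tfrac{n-1}2,\qquad y=\lm+v,\qquad z=n-y,\qquad S=s-v,\qquad w_s(\lm,v)=S\,y^{j-1}z^{n-j-1}.
\]
Then
\begin{equation}\label{kappa}
\partial_v\ln w_s=\kappa-\frac1S,\qquad\kappa=\frac{S-1}y+\frac{S+1}z=\frac{Sn+y-z}{yz}.
\end{equation}
Let $\av{\cdot}$ denote the mean under the density on $[0,1]$ proportional to $w_s(\lm,\cdot)$, and define
\[
\Phi_s(\lm)=x+(n+1)\av{v-\tfrac12},\qquad W_s(\lm)=\binom nj n^{1-n}\int_0^1w_s\,dv=p_j(\lm+1)-p_j(\lm).
\]
Here $W_s$ is used only for $j\le n$, where it is positive, and noninteger $j$ is interpreted through the gamma function. Put
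\[
P=\Phi_s(\lm),\qquad W=W_s(\lm),\qquad Q=\Phi_{s'}(n-1-\lm),\qquad W^*=W_{s'}(n-1-\lm).
\]
Lemma \ref{identity} and the symmetry $Y_n\mapsto n-Y_n$ give, at grid points,
\begin{equation}\label{dPQ}
nd_j=-WP\quad(j\le n),\qquad nd_i=-W^*Q\quad(i\ge0).
\end{equation}
Also $d_j=0$ for $j>n$, and $d_i=0$ for $i<0$. By \emph{reflection} we mean replacing $\lm$ with $n-1-\lm$ and exchanging $s$ with $s'$. It exchanges the two tails and preserves the patterns $(+,-)$ and $(+,-,+,-)$.

Define two sets of grid points,
\[
\cA=\{d_j<0\text{ or }j>n\},\qquad\cB=\{d_i<0\text{ or }i<0\}.
\]

\begin{lemma}\label{cross}
If $0<\lm_1<\lm_2\le n-1-s$ and $P(\lm_1)\ge0$, then $P(\lm_2)>0$. Moreover, $\cA$ is a final segment of the grid and $\cB$ is an initial segment.
\end{lemma}

\begin{proof}
Let $l=n-j\ge1$, so that $z=l+S$. Integration by parts gives
\[
-\frac{WP}n=\int_0^1\Big(1-v-\frac yn\Big)p_j'(y)\,dv=p_j(\lm)\Big[\int_0^1\frac{l\,p_j(y)}{z\,p_j(\lm)}\,dv-1\Big].
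\]
The logarithmic $\lm$-derivative of the last integrand is
\[
\frac1z-\frac1l+\int_0^v(s-u)\Big[\frac1{(n-\lm-u)^2}-\frac1{(\lm+u)^2}\Big]du .
\]
Suppose that $x\le0$. The bracket increases in $u$, and its integral over $[0,v]$ is $\frac v{(n-\lm)z}-\frac v{\lm y}\le0$. Since $s-u$ is positive and decreasing, Chebyshev's integral inequality shows that the displayed derivative is negative. So for $x\le0$, $P$ has the sign of a strictly increasing function.

Suppose that $x\ge0$. Then $y\ge z-1\ge S$, whence $\frac{S-1}{S+1}\le\frac{z-2}z\le\frac{y^2}{z^2}$. Thus $\partial_\lm\kappa\ge0$, which means that $\partial_\lm\ln w_s$ is nondecreasing in $v$. Therefore $P'=1+(n+1)\operatorname{Cov}(v,\partial_\lm\ln w_s)\ge1$. This proves the first claim.

The claim for $\cA$ follows, because $d_j\ge0$ at $\lm=0$ and $d_j=-p_n(\lm)$ at $j=n$. Reflection gives the claim for $\cB$.
\end{proof}

We have $\Delta\ge0$ on $\cB\setminus\cA$ and $\Delta\le0$ on $\cA\setminus\cB$. Between these two sets lies a middle block $\cM$, which is either $\cA\cap\cB$ or the complement of $\cA\cup\cB$. In $\cM$, points with $i<0$ have $\Delta\le0$ and points with $j>n$ have $\Delta\ge0$. Let $\cM_0$ consist of the other points of $\cM$, and let $I$ be the real interval that they span. On $\cM_0$,
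\begin{equation}\label{sign}
n\Delta=W^*Q-WP .
\end{equation}
If $m>n$, then $\cM_0$ is empty and the pattern is $(+,-,+,-)$. So assume $m\le n$. The hypothesis of the theorem then leaves two cases:
\begin{itemize}
\item[(a)] $n\vep^3<4$, $\ \vep\le0.1$ and $n\ge11$;
\item[(b)] $n\vep^3\ge4$, $\ n\ge4000$, $\ t\ge400$, $\ n\vep^2\ge40$ and $\vep\le0.5002$.
\end{itemize}

We shall use the following standard facts, whose proof is included for completeness.

\begin{lemma}\label{dens}
Let $v$ have a smooth positive density $w$ on $[0,1]$, and let $k\ge0$. If $(\ln w)'\le k$, then $\mathbb Ev-\frac12\le k/12$. If $(\ln w)'\ge k$ and $k\le2$, then $\mathbb Ev-\frac12\ge k/13.3$. If $w$ is log-concave, then $\operatorname{Var}v\le1/12$.
\end{lemma}

\begin{proof}
Under the density $e_k\propto e^{kv}$, the variable $v-\frac12$ has mean
\[
\Lambda(k)=\tfrac12\coth\tfrac k2-\tfrac1k=\sum_{r\ge1}\frac{2k}{k^2+4\pi^2r^2}
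\]
and variance $\Lambda'(k)\le1/12$. For $k\ge0$, the series shows that $k/(12+3k^2/\pi^2)\le\Lambda(k)\le k/12$. Likelihood ratio ordering gives the first two claims. For the third, choose a real $k$ such that $e_k$ and $w$ have the same mean. By log-concavity, $w-e_k$ is nonnegative on an interval $[v_1,v_2]$ and nonpositive outside it. The difference of the variances is then $\int(v-v_1)(v-v_2)(w-e_k)\,dv\le0$.
\end{proof}

Set
\[
\nu=\frac{n-2}3,\qquad\cJ=[\nu,\,n-1-\nu]=\Big\{|x|\le\frac{n+1}6\Big\},\qquad\rho=\frac{3n(t+2)}{8(n-2)} .
\]
On $\cJ$ we have $y,z\ge\nu$.

\begin{lemma}\label{range}
On $\cJ$, $P\le x+\rho$ and $Q\le-x+\rho$. In case (b), also $P+Q\ge0.59\,t$ on $\cJ$. For $x\ge\frac12$,
\begin{equation}\label{Plow}
P\ge x-\frac{n+1}{12(s-\frac12)} .
\end{equation}
In case (a), $\cM=\cM_0\subset\cJ$. In case (b), $\cM=\cA\cap\cB$, and its points with $i\ge-1$ and $j\le n+1$ lie in $\cJ$.
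\end{lemma}

\begin{proof}
On $\cJ$, (\ref{kappa}) gives $\partial_v\ln w_s\le n(t+2)/(\nu(n-\nu))$. In case (b) it also gives $\partial_v\ln w_s\ge4(t-2)/n-1/(t-1)\ge3.95\vep$. Lemma \ref{dens} and reflection yield the first three inequalities. For $x\ge\frac12$ we have $y\ge z$, so $\kappa\ge0$. Then $\av v$ is at least the mean under the density proportional to $s-v$, and this is (\ref{Plow}).

A point outside $\cA\cup\cB$ has $P,Q\le0$. It lies in $\cJ$ by (\ref{Plow}) and reflection. In case (b) there is therefore no such point.

Now consider $\cA\cap\cB$. If $t\le0.4n$, then $\rho<(n+1)/6$ in both cases, so $P(\nu)<0$. By Lemma \ref{cross}, $\cA$ lies to the right of $\nu$, and by reflection $\cA\cap\cB\subset\cJ$. If $t>0.4n$, we are in case (b), and the conditions $i\ge-1$, $j\le n+1$ alone imply $\lm\in\cJ$. Lastly, in case (a) we have $i\ge0$ and $j\le n$ throughout $\cJ$.
\end{proof}

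We turn to derivatives in $\lm$. Since $\partial_\lm^k\kappa=k!\,[(-1)^k(S-1)y^{-k-1}+(S+1)z^{-k-1}]$, we have $|\partial_\lm^k\kappa|\le L_k$ on $\cJ$ for $k=1,2,3$, where
\[
L_1=\frac{t+2}{\nu^2},\qquad L_2=2(t+2)\Big(\frac1{\nu^3}+\frac1{(n-\nu)^3}\Big),\qquad L_3=\frac{6(t+2)}{\nu^4}.
\]
Put $\eta=(n+1)L_1/12$, $H=\ln(W^*/W)$ and $h=H'$. Define also
\[
\bar y=i+\frac{m+1}2,\qquad\bar z=n+1-\bar y,\qquad
\gamma(u)=\sum_c\Big(\frac1{u+c}-\frac1u\Big)=\sum_c\frac{c^2}{u(u^2-c^2)},
\]
where $c$ runs from $-\frac{m-1}2$ to $\frac{m-1}2$ in unit steps, and let $h_0=\gamma(\bar y)+\gamma(\bar z)$.

\begin{lemma}\label{deriv}
For $\lm\in\cJ$ with $j\le n$,
\[
|P'-1|\le\eta,\qquad|P''|\le\frac{n+1}{12}(L_2+L_1^2),\qquad|P'''|\le\frac{n+1}{12}\Big(L_3+3L_1L_2+\frac54L_1^3\Big).
\]
The same bounds hold for $-Q$ when $\lm\in\cJ$ and $i\ge0$. On $I$, we have $\bar y\ge\frac n2+x$, $\bar z\ge\frac n2-x$, and
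\[
-\frac{3t+2}{\nu^2}\le h-h_0\le L_1,\qquad(h-h_0)''\le L_3+\frac{3L_1L_2+L_1^3}6 .
\]
\end{lemma}

\begin{proof}
Since $j>1$ and $z\ge S$, we have $\partial_v^2\ln w_s\le-S^{-2}+z^{-2}\le0$. So $\operatorname{Var}v\le1/12$. Write $[\cdot,\dots,\cdot]$ for joint cumulants. A centered $L$-Lipschitz function of $v$ is bounded by $L$ and has variance at most $L^2/12$. Hence a joint cumulant of order two or three is at most $\frac1{12}$ times the product of the Lipschitz constants in absolute value. For order four the factor is $\frac1{12}+\frac3{144}=\frac54\cdot\frac1{12}$.

The function $\psi_k(v)=\partial_\lm^k\ln\big(w_s(\lm,v)/w_s(\lm,\frac12)\big)$ is $L_k$-Lipschitz and vanishes at $v=\frac12$. The first three derivatives of $\av v$ are
\[
[v,\psi_1],\qquad[v,\psi_2]+[v,\psi_1,\psi_1],\qquad[v,\psi_3]+3[v,\psi_1,\psi_2]+[v,\psi_1,\psi_1,\psi_1].
\]
This proves the bounds for $P$, and by reflection those for $-Q$.

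Next let $\Psi_s(\lm)=\ln\int_0^1w_s(\lm,v)/w_s(\lm,\frac12)\,dv$. Then $\Psi_s'=\av{\psi_1}$ and $\Psi_s'''=\av{\psi_3}+3[\psi_1,\psi_2]+[\psi_1,\psi_1,\psi_1]$, so
\[
|\Psi_s'|\le L_1/2,\qquad|\Psi_s'''|\le L_3/2+(3L_1L_2+L_1^3)/12 .
\]
With $y_0=\frac n2+x$ and $z_0=\frac n2-x$,
\[
H=\text{const}+\sum_{k=1}^m\ln\frac{i+k}{n-j+k}+m\ln\frac{z_0}{y_0}+\Psi_{s'}(n-1-\lm)-\Psi_s(\lm).
\]
Therefore
\[
h-h_0=m\Big(\frac1{\bar y}-\frac1{y_0}+\frac1{\bar z}-\frac1{z_0}\Big)-\Psi_{s'}'(n-1-\lm)-\Psi_s'(\lm).
\]
The numbers $\bar y-y_0=(1+s-s')/2$ and $\bar z-z_0$ are positive constants with sum one. So the first term lies in $[-m/\nu^2,0]$ and has a nonpositive second derivative. Since $m<2t$, the lemma follows.
\end{proof}

By Lemmas \ref{range} and \ref{deriv}, and because $\eta<1$ in both cases, $P$ increases and $Q$ decreases on $I$. So either $P,Q>0$ throughout $I$ or $P,Q\le0$ throughout $I$. Where $PQ>0$, define
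\[
R=H+\ln(Q/P),\qquad\text{so that}\qquad R'=h-P'/P+Q'/Q .
\]

\begin{lemma}\label{casea}
In case (a), $\Delta$ has pattern $(+,-)$.
\end{lemma}

\begin{proof}
From $t\le n/10$ and $n\ge11$ we obtain
\[
\eta\le0.345,\qquad\frac{t+2}{n-2}\le0.345,\qquad\frac{(n+1)(3t+2)}{\nu^2}\le7.1 .
\]

Suppose first that $P,Q\le0$ on $I$. The number $\xi=(n+1)/(12(s-\frac12))$ lies in $(\frac12,\frac{n+1}6)$, and $P\ge0$ at $x=\xi$ by (\ref{Plow}). Thus $|P|\le(1+\eta)(\xi-x)$ on $I$. The reflected bound holds for $|Q|$. Both $s-\frac12$ and $s'-\frac12$ exceed $\frac12$, and their sum is $m\ge2$. Hence $|P|+|Q|\le(1+\eta)(n+1)/4$. In the interior of $I$ it follows that
\[
R'\ge h+\frac{4(1-\eta)}{|P|+|Q|}\ge\frac1{n+1}\Big(-7.1+\frac{16\cdot0.655}{1.345}\Big)>0 .
\]
The right side of (\ref{sign}) has the sign of $-R$ there, and so the pattern is $(+,-)$.

Suppose next that $P,Q>0$ on $I$. Then $|x|<\rho$ and $P+Q\le2\rho$, so $R'\le h_0+L_1-2(1-\eta)/\rho$. Now $\Delta$ has the sign of $R$, and it suffices to prove that
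\begin{equation}\label{sub}
2\rho h_0+2\rho L_1<4(1-\eta).
\end{equation}
We have $2\rho L_1\le9\eta(t+2)/(n-2)$. Since $\sum c^2=m(m^2-1)/12\le\frac23t^3$ and $|c|<0.1n$,
\[
h_0\le\tfrac23\vep^3\Big[\varphi\Big(\frac12+\frac xn\Big)+\varphi\Big(\frac12-\frac xn\Big)\Big],\qquad\varphi(u)=\frac1{u(u^2-0.01)},
\]
where $\varphi$ is convex and decreasing for $u>0.1$.

For $11\le n\le400$, both arguments are at least $0.318$. So $h_0\le0.047$, while $2\rho\le32$. The left side of (\ref{sub}) is at most $1.51+1.08<2.62\le4(1-\eta)$.

For $n\ge400$, we have $\eta\le0.08$ and $\rho\le0.377(t+2)\le0.04n$. So $h_0\le\frac23\vep^3[\varphi(0.46)+\varphi(0.54)]\le11.6\vep^3$. Since $(t+2)\vep^3\le0.402$, the left side of (\ref{sub}) is at most $3.52+0.08<3.68\le4(1-\eta)$.
\end{proof}

In case (b) we have $P,Q>0$ on $I$, and $\Delta$ has the sign of $g-f$, where
\[
g=e^H,\qquad f=P/Q .
\]
We compare these functions through the Schwarzian derivative $\mathsf Sf=(f''/f')'-\frac12(f''/f')^2$. The argument adapts the minimum principle familiar from one-dimensional dynamics \cite{Singer}.

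\begin{lemma}\label{schwarz}
In case (b), $\eta\le0.38$, and on $I$ we have $f',g'>0$ and
\begin{equation}\label{edge}
h\cdot\min(i+1,\ n-j+1)\ge4.6 .
\end{equation}
Moreover, $g'/f'$ is strictly increasing and then strictly decreasing on $I$, where either part may be empty.
\end{lemma}

\begin{proof}
In case (b), $L_1\le9.1\vep/n$, $L_2\le62\vep/n^2$ and $L_3\le490\vep/n^3$. So $\eta\le0.38$, and Lemma \ref{deriv} gives
\[
|P''|,|Q''|\le8.7\vep/n,\qquad|P'''|,|Q'''|\le66/n^2,\qquad(h-h_0)''\le332/n^3 .
\]
Let $\omega=P'Q-PQ'$. Then $\omega\ge0.62(P+Q)\ge0.62\cdot0.59\,n\vep$ and $f'=\omega/Q^2>0$. Differentiation yields
\[
\mathsf Sf=\frac{3(P''Q'-P'Q'')}\omega+\frac{P'''Q-PQ'''}\omega-\frac32\Big(\frac{P''Q-PQ''}\omega\Big)^2 .
\]
Consequently
\begin{equation}\label{Sf}
n^2\,\mathsf Sf\ge-\frac{6\cdot8.7\cdot1.38}{0.62\cdot0.59}-\frac{66}{0.62}-\frac32\Big(\frac{4.36}{0.62}\Big)^2>-380 .
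\end{equation}

We now estimate $h$. By convexity of $u^{-3}$ and $m\ge2t-1$,
\[
h_0\ge\frac{m(m^2-1)}{12}\cdot\frac{16}{(n+1)^3}\ge10.6\,\vep^3\ge\frac{42.4}n .
\]
Also $(3t+2)/\nu^2\le27.1\vep/n\le0.68\vep^3$. Hence $h\ge0.935h_0$, and in particular $g'>0$.

Let $q=i+1=\bar y-\frac{m-1}2\ge1$. We claim that
\begin{equation}\label{h0}
h_0\bar y\ge14,\qquad h_0q\ge5 .
\end{equation}
The first inequality follows from $\bar y\ge0.333n$. The second is immediate if $q\ge0.12n$. If $n/60\le q<0.12n$, then $t>\bar y-q>0.213n$, so $h_0>0.1$, while $q>66$. If $q<n/60$, then
\[
q\gamma(\bar y)\ge q\Big(\ln\frac{q+m}q-2\Big)\ge q\Big(\ln\frac{0.649n}q-2\Big).
\]
The last expression increases on $1\le q\le n/60$ and exceeds $5$ at $q=1$. This proves (\ref{h0}). Its reflected form holds too, and (\ref{edge}) follows.

For each nonzero term $c^2/[u(u-c)(u+c)]$ of $\gamma$, the ratio of its second derivative to its value at $u=\bar y$ is at most
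\[
\Big(\frac1q+\frac2{\bar y}\Big)^2+\frac1{q^2}+\frac2{\bar y^2}\le0.17h_0^2 .
\]
The same bound holds at $\bar z$. Hence $h''\le0.17h_0^3+332/n^3\le0.175h_0^3$, and
\[
\mathsf Sg=\frac{h''}h-\frac32\Big(\frac{h'}h\Big)^2-\frac{h^2}2\le\Big(\frac{0.175}{0.935}-\frac{0.935^2}2\Big)h_0^2\le-0.24h_0^2<-\frac{430}{n^2}.
\]
At a critical point of $\ln(g'/f')$ we have $g''/g'=f''/f'$, so its second derivative equals $\mathsf Sg-\mathsf Sf$. By (\ref{Sf}) this is negative. Every critical point is thus a strict local maximum, which proves the last claim.
\end{proof}

\begin{lemma}\label{caseb}
In case (b), $\Delta$ has pattern $(+,-,+,-)$.
\end{lemma}

\begin{proof}
To the left of $\cM_0$ come $\cB\setminus\cA$, where $\Delta\ge0$, and then the points of $\cM$ with $i<0$, where $\Delta\le0$. To its right come the points of $\cM$ with $j>n$, where $\Delta\ge0$, and then $\cA\setminus\cB$, where $\Delta\le0$. This settles the case in which $\cM_0$ has at most one point, so assume that it has at least two.

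By Lemma \ref{schwarz}, $g-f$ decreases, increases and decreases on three consecutive, possibly empty, parts of $I$. If $\cM=\cM_0$, the claim follows.

Suppose that $\cM$ has points with $i<0$. Then it contains the points with $i=-1$ and $i=0$. The first of these lies in $\cJ\cap\cA$ and has $j<n$, so $P>0$ there. Hence $P\ge0.62(i+1)$ on $I$, and by (\ref{edge}),
\[
P'/P\le2.23/(i+1)<h/2 .
\]
If $\cM$ also has points with $j>n$, then likewise $|Q'|/Q<h/2$. So $R'>0$ on $I$, the pattern on $\cM_0$ is $(-,+)$, and the claim follows.

Otherwise consider the left endpoint of $I$, where $i=0$. Since $Q>0$ at the next grid point, $Q\ge0.62$ at this endpoint. So $|Q'|/Q\le2.23<h/2$ there, which gives $R'>0$, that is, $g'/g>f'/f$. If $g\le f$ at the endpoint, the pattern on $\cM_0$ is $(-,+,-)$. If $g>f$, then $g'>f'$, so the first decreasing part is empty and the pattern on $\cM_0$ is $(+,-)$. Either way the whole pattern is $(+,-,+,-)$.

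The case in which $\cM$ has points with $j>n$ but none with $i<0$ follows by reflection.
\end{proof}

We can now complete the proof of the theorem. The shape of $C$ follows from Lemmas \ref{narrow}, \ref{casea} and \ref{caseb}, together with the case $m>n$ treated above.

To locate the valleys, first find the ends of $\cA$ and $\cB$ by two bisections, as Lemma \ref{cross} permits. In case (a), $R$ is strictly monotone, so one more bisection finds the sign change of $\Delta$ in $\cM$. In case (b), the values of $f$ and $g$ at a grid point are obtained from $O(1)$ binomial tails through (\ref{dPQ}). The quotients
\[
\frac{g(\lm+1)-g(\lm)}{f(\lm+1)-f(\lm)}
\]
are weighted means of $g'/f'$ over consecutive unit intervals. By Lemma \ref{schwarz} they increase strictly and then decrease strictly, apart from a possible tie at the top. One bisection finds the largest quotient, and two more find where the quotients cross one. This splits $\cM_0$ into at most three parts on which $g-f$ is monotone. A bisection in each part then determines the sign of $\Delta$ throughout $\cM_0$. Thus $\se_1$ and $\se_2$ are found with $O(\log n)$ evaluations.

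If the $k$-th valley of $\cG^+$ meets $[a,b]$, the minimum of $C$ over the intersection is attained at $\pi^+(\se_k)$. Since $\cG^-=1-\cG^+$ and $C(\se)=C(1-\se)$, the corresponding points for $\cG^-$ are $\pi^-(1-\se_k)$. Combining this with the reduction to (\ref{old}) proves the theorem. \qed

\begin{thebibliography}{99}

\bibitem{BPR} L. Barabesi, L. Pratelli and P. Rigo, ``On the Chv\'atal--Janson conjecture,'' {\it Statist. Probab. Lett.}, vol. 194, 2023.

\bibitem{ChenB} X. Chen, ``Exact computation of minimum sample size for estimation of binomial parameters,'' {\it J. Statist. Plann. Inference}, vol. 141, 2011; arXiv:0707.2113.

\bibitem{ChenP} X. Chen, ``Exact computation of minimum sample size for estimation of Poisson parameters,'' arXiv:0707.2116, 2007.

\bibitem{ChenR} X. Chen, ``Coverage probability of random intervals,'' arXiv:0707.2814, 2007.

\bibitem{CC} X. Chen and Z. Chen, ``Exact sample size methods for estimating parameters of discrete distributions,'' arXiv:1211.1912, 2012.

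\bibitem{CC2} Z. Chen and X. Chen, ``Exact methods for multistage estimation of a binomial proportion,'' arXiv:1302.3447, 2013.

\bibitem{Daniels} H. E. Daniels, ``Saddlepoint approximations in statistics,'' {\it Ann. Math. Statist.}, vol. 25, pp. 631--650, 1954.

\bibitem{Gamrot} W. Gamrot, ``On exact computation of minimum sample size for restricted estimation of a binomial parameter,'' {\it J. Statist. Plann. Inference}, vol. 143, 2013.

\bibitem{Janson} S. Janson, ``On the probability that a binomial variable is at most its expectation,'' arXiv:2009.13781, 2020.

\bibitem{Karlin} S. Karlin, {\it Total Positivity}, Stanford University Press, 1968.

\bibitem{Pinelis} I. Pinelis, ``Monotonicity properties of the gamma family of distributions,'' arXiv:2012.13578, 2020.

\bibitem{RJ} E. Rahme and L. Joseph, ``Exact sample size determination for binomial experiments,'' {\it J. Statist. Plann. Inference}, vol. 66, pp. 83--93, 1998.

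\bibitem{RT} P. Rigollet and X. Tong, ``Neyman--Pearson classification, convexity and stochastic constraints,'' {\it J. Mach. Learn. Res.}, vol. 12, pp. 2831--2855, 2011.

\bibitem{Singer} D. Singer, ``Stable orbits and bifurcation of maps of the interval,'' {\it SIAM J. Appl. Math.}, vol. 35, pp. 260--267, 1978.

\bibitem{Sun} P. Sun, ``Strictly unimodality of the probability that the binomial distribution is more than its expectation,'' {\it Discrete Appl. Math.}, vol. 301, 2021.

\bibitem{Wang} H. Wang, ``Exact confidence coefficients of confidence intervals for a binomial proportion,'' {\it Statist. Sinica}, vol. 17, 2007.

\end{thebibliography}

\end{document}
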